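# A Levenberg–Marquardt method for mixed equalities and inequalities whose asymptotic rate does not depend on the conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing each inequality $c_i\le0$ by $\max\{c_i,0\}^2/2=0$ turns a mixed system into a smooth system $\Theta(x)=0$. The quadratic rates known for this transformation apply only when the inequalities are locally redundant. We determine the rate without this restriction for a backtracking Levenberg–Marquardt method with parameter $\mu\|\Theta_k\|^\delta$, $1<\delta<3/2$. We assume smooth data and local error bounds for the original system and for its equalities. From every point near such a solution, the method stops at a solution, converges superlinearly, or converges with Q-factor exactly $1/2$. The superlinear case can occur only if equalities are present. No rank condition is needed, and the interval for $\delta$ cannot be enlarged. If the square is replaced by a power $q\in(1,2]$ and $\delta$ is adjusted, the factor becomes $1-1/q$.

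**Keywords:** Systems of nonlinear equalities and inequalities; Levenberg–Marquardt method; Error bound; Singular solutions

## 1. Introduction

This paper concerns the local speed of least-squares methods for the system

$$c_i(x)=0,\quad i\in E,\qquad c_i(x)\le0,\quad i\in I,\tag{1.1}$$

where $E$ and $I$ are disjoint finite sets and the functions $c_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. The number of constraints is arbitrary. Simple bounds, if any, are counted among the inequalities.

Dennis et al. [6] and Gould and Toint [10] measure the violation of an inequality by the nonsmooth function $\max\{c_i,0\}$. Macconi, Morini and Porcelli [16] use $\max\{c_i,0\}^2/2$, which gives a continuously differentiable residual $\Theta$; see also [17]. They prove that their trust-region methods TREI-GN and TREI-LM converge quadratically when $\|\Theta\|$ provides a local error bound, with a rank condition for the former. They also warn that rank deficiency may slow convergence. In fact, their error bound can hold only if the inequalities are locally implied by the equalities (Section 2). We therefore ask: *what is the rate when an inequality matters, and which features of the problem determine it?*

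Two existing theories come close to this question. The first treats Levenberg–Marquardt methods under Hölder error bounds [2,21]. For a residual with Lipschitz Jacobian, the superlinear results in [2] need an error bound of order larger than $1/2$, and here the order is exactly $1/2$.

The second treats Newton-type methods at singular solutions. There the factor $1/2$ is classical [11,19]. It has been extended to semismooth Jacobians [7,18], regularized and constrained methods [8,13], and linesearches [9]. These results concern square systems that are 2-regular in some direction, and starting points in a starlike domain. For $E=\emptyset$ they would require exactly $n$ inequalities, all active, with independent gradients. Quadratic convergence for (1.1) can be obtained by solving a constrained or piecewise smooth convex subproblem at each iteration [5,15]. Our interest is in the smooth transformation, which needs only a linear system.

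We show that, with suitable regularization, the linear rate does not depend on the problem at all. Suppose that the data are smooth and that both (1.1) and its equalities satisfy a local error bound. Take the Levenberg–Marquardt parameter $\mu\|\Theta_k\|^\delta$ with $1<\delta<3/2$, and backtrack along the step. Then, from a full neighbourhood of the solution, the method either terminates, converges superlinearly, or satisfies

$$x_k=\bar x+2^{-k}w+O\big(2^{-(1+\gamma)k}\big),\qquad w\ne0,\quad\gamma=(\delta-1)/6,$$

where $\bar x$ solves (1.1). The violated inequalities may outnumber the unknowns, and their gradients may be dependent or change rank. For consistent linear systems the conclusion holds from every starting point. It fails for every $\delta$ outside $(1,3/2)$. In particular, we exhibit convex problems with a Slater point on which the iterates of TREI-GN and TREI-LM converge with factors arbitrarily close to one.

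Our method differs from TREI-LM in the exponent $\delta$, in using backtracking instead of a dogleg step, and in not projecting onto the bounds. The result is asymptotic: the time needed to reach the final regime does depend on the data.

Section 2 describes the transformation and Section 3 the method. Section 4 contains the convergence analysis. Section 5 shows that the main hypotheses are needed, and Section 6 concludes.

**Notations.** We use the Euclidean norm, $t_+=\max\{t,0\}$ and $f_k=f(x_k)$. The pseudoinverse of $G$ is $G^+$. For an index set $A$, $C_A$ is the vector of the functions $c_i$, $i\in A$. The solution set of (1.1) is $S$, and $Z=\{x:C_E(x)=0\}$, with $Z=\mathbb R^n$ if $E=\emptyset$. The distance from $x$ to $S$ is $d(x,S)$.

## 2. Preliminaries

Fix $q\in(1,2]$ and let

$$\Theta(x)=\begin{pmatrix}C_E(x)\\ \frac1q\,C_I(x)_+^{\,q}\end{pmatrix},\qquad\theta(x)=\tfrac12\|\Theta(x)\|^2,\tag{2.1}$$

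with the power taken componentwise. The transformation of [16] is the case $q=2$. The rows of $\Theta'$ are $\nabla c_i^T$ for $i\in E$ and $(c_i)_+^{q-1}\nabla c_i^T$ for $i\in I$. Put

$$\tau(x)=\|\Theta(x)\|^{1/q},\qquad v(x)=\|C_I(x)_+\|_\infty ,$$

with $v=0$ if $I=\emptyset$. Since $q^{1/q}\le2$,

$$\|C_E\|\le\tau^q,\qquad v\le2\tau.\tag{2.2}$$

For $x\in Z$ near a solution $x^*$ we have $\|\Theta(x)\|=O(d(x,S)^q)$. Hence the condition $d(x,S)=O(\|\Theta(x)\|)$ assumed in [16] forces $Z$ and $S$ to coincide near $x^*$. A similar observation for the projected Levenberg–Marquardt method is made in [3].

For a violated inequality, the Gauss–Newton equation reads

$$c_i+q\nabla c_i^Tp=0.\tag{2.3}$$

A step satisfying (2.3) multiplies $c_i$ by $1-1/q$, to first order. The inequality thus remains violated and stays in the model. For $q=1$ this memory is lost: on two half-planes, full Gauss–Newton steps can reduce to alternating projections, whose factor depends on the angle.

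Three difficulties stand between this observation and a proof. The equations (2.3) may be inconsistent, slightly violated inequalities compete with the regularization, and new inequalities may become violated at any iteration.

## 3. The method and its parameters

At $x_k$ we use the model

$$m_k(p)=\tfrac12\|\Theta_k+\Theta_k'p\|^2+\tfrac12\mu_k\|p\|^2,\qquad\mu_k=\mu\|\Theta_k\|^\delta.\tag{3.1}$$

The Levenberg–Marquardt method with backtracking (LMB) applies the ratio test of [16] to multiples of the model minimizer.

> **LMB method, $k$th iteration.**
>
> Input: $x_k\in\mathbb R^n$, $\mu>0$, $\delta>0$, $\beta\in(0,1/2]$.
>
> 1. If $\nabla\theta_k=0$, stop.
> 2. Solve $(\Theta_k'^T\Theta_k'+\mu_kI_n)p_k=-\nabla\theta_k$.
> 3. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $\theta_k-\theta(x_k+\alpha p_k)\ge\beta\,\big(m_k(0)-m_k(\alpha p_k)\big)$.
> 4. Set $x_{k+1}=x_k+\alpha_kp_k$.

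Let $P_k=-\nabla\theta_k^Tp_k>0$. Then

$$P_k=\|\Theta_k'p_k\|^2+\mu_k\|p_k\|^2\le\tau_k^{2q},\qquad m_k(0)-m_k(\alpha p_k)=\alpha\big(1-\tfrac\alpha2\big)P_k,\tag{3.2}$$

where the inequality expresses $m_k(p_k)\ge0$. Thus Step 3 is well defined, and

$$\theta_k-\theta_{k+1}\ge\tfrac\beta2\alpha_kP_k.\tag{3.3}$$

Since $m_k(0)-m_k(p_k)\le\theta_k$ and $\beta\le1/2$,

$$\theta(x_k+p_k)\le\theta_k/2\quad\Longrightarrow\quad\alpha_k=1.\tag{3.4}$$

Strong convexity of $m_k$ gives, for every $d\in\mathbb R^n$,

$$\frac{\|\Theta_k+\Theta_k'p_k\|^2}{\mu_k}+\|p_k\|^2+\|p_k-d\|^2\le\frac{\|\Theta_k+\Theta_k'd\|^2}{\mu_k}+\|d\|^2.\tag{3.5}$$

For the local analysis we require

$$2-\frac2q<\delta<2-\frac1q,\qquad\text{and also}\quad\delta<4-\frac4q\ \text{ if }E\ne\emptyset.\tag{3.6}$$

This range is nonempty for every $q\in(1,2]$, and for $q=2$ it is $1<\delta<3/2$. Let $g=2$ if $E=\emptyset$ and $g=q$ otherwise, and define

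$$b=\frac{q\delta}2-q+1,\qquad\epsilon=\min\Big\{\frac b3,\ g-1-b\Big\}.$$

Then (3.6) says that $0<b<1/2$ and $\epsilon>0$. Moreover,

$$\sqrt{\mu_k}=\sqrt\mu\;\tau_k^{\,q-1+b},\qquad\|C_E(x_k)\|\le\tau_k^{\,g}.\tag{3.7}$$

## 4. Convergence results

Throughout this section $\{x_k\}$ is generated by the LMB method. We begin with the usual global property.

**Theorem 4.1.** *Every limit point of $\{x_k\}$ is a stationary point of $\theta$.*

*Proof.* Suppose that a subsequence converges to a nonstationary point. Along it, $\mu_k$, $p_k$ and $P_k$ converge, and the limits of $\mu_k$ and $P_k$ are positive. By continuity of $\nabla\theta$, we have $\theta_k-\theta(x_k+\alpha p_k)=\alpha P_k+o(\alpha)$ uniformly along the subsequence. Hence $\alpha_k$ is bounded away from zero there, and (3.3) contradicts $\theta_k\ge0$. $\square$

The local analysis uses error bounds for the original functions.

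**Assumption 4.1.** The point $x^*$ belongs to $S$. In a neighbourhood of $x^*$, the gradients $\nabla c_i$ are Lipschitz continuous, $C_E$ is twice continuously differentiable, and for some $\kappa>0$

$$d(x,S)\le\kappa\,\big\|\big(C_E(x),\,C_I(x)_+\big)\big\|,\tag{4.1}$$

$$d(x,Z)\le\kappa\,\|C_E(x)\|.\tag{4.2}$$

Both bounds hold on all of $\mathbb R^n$ for a consistent linear system [12]. They hold locally under the Mangasarian–Fromovitz condition [20]. Condition (4.2) is void if $E=\emptyset$.

From now on, Assumption 4.1 and (3.6) are in force. Constants in $O(\cdot)$ are independent of $k$, $x$, $d$ and $\alpha$. From Lemma 4.3 on they may depend on the sequence and its limit.

The first lemma corrects a trial step so that it nearly satisfies the linearized equalities. The geometry behind it is studied in [4].

**Lemma 4.1.** *For every $x$ near $x^*$ and every $d$ with $\|d\|\le1$, there is a vector $\tilde d$ such that*

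$$\|\tilde d-d\|=O\big(\|C_E\|+\|C_E'd\|\big),\qquad\|C_E+C_E'\tilde d\|=O\big(\|C_E\|(\|C_E\|+\|d\|)\big),$$

*where $C_E$ and $C_E'$ are evaluated at $x$.*

*Proof.* If $E=\emptyset$, take $\tilde d=d$. Otherwise let $\hat x\in Z$ be closest to $x$, so that $\|\hat x-x\|\le\kappa\|C_E(x)\|$. For small $t>0$, (4.2) provides points $\hat x+td_t\in Z$ with $\|d-d_t\|\le\kappa\|C_E'(\hat x)d\|+o(1)$. Any limit point of $d_t$ as $t\to0$ lies in $\ker C_E'(\hat x)$. Hence the orthogonal projection $d^0$ of $d$ onto this kernel satisfies

$$\|d-d^0\|\le\kappa\|C_E'(\hat x)d\|\le\kappa\|C_E'(x)d\|+O(\|C_E(x)\|).$$

Put $\tilde d=d^0+\hat x-x$. The first estimate follows. For the second, note that $C_E(x)+C_E'(x)(\hat x-x)=O(\|\hat x-x\|^2)$ and $C_E'(x)d^0=O(\|\hat x-x\|\,\|d\|)$. $\square$

Convergence of the iterates follows from a finite-length argument of Łojasiewicz type [1].

**Lemma 4.2.** *There is a neighbourhood $U$ of $x^*$ with the following property. If an iterate lies in $U$, then the method either stops at a point of $S$ or converges to a point $\bar x\in S$ at which Assumption 4.1 holds. In the latter case, for each fixed $a>0$,*

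$$\tau_k^{2q}=O(P_k),\qquad\|p_k\|=O(\tau_k^{1-b}),\qquad\sum_{j\ge k}\alpha_j\tau_j^a=O(\tau_k^a).\tag{4.3}$$

*Proof.* Let $x\notin S$ be near $x^*$, and let $x+d\in S$ be closest to $x$. By (4.1) and (2.2), $\|d\|=O(\tau)$. Taylor's theorem gives

$$C_E+C_E'd=O(\tau^2),\qquad c_i+\nabla c_i^Td\le O(\tau^2),\quad i\in I.$$

As $q\le2$, Lemma 4.1 yields $\tilde d=d+O(\tau^q)$ with $C_E'\tilde d=-C_E+O(\tau^{q+1})$. Also $\nabla c_i^T\tilde d\le-c_i+O(\tau^q)$ for $i\in I$. Therefore, in a sufficiently small ball $\mathcal B$ centred at $x^*$,

$$-\nabla\theta^T\tilde d\ \ge\ \|C_E\|^2+\frac1q\sum_{i\in I}(c_i)_+^{2q}-O(\tau^{2q+1}+\tau^{3q-1})\ \ge\ \frac12\tau^{2q}.$$

In particular, all stationary points in $\mathcal B$ belong to $S$.

Now take $x=x_k\in\mathcal B$. We have $\|\Theta_k'\tilde d\|=O(\tau_k^q)$ and, by (3.7), $\mu_k\|\tilde d\|^2=O(\tau_k^{2q+2b})$. The Cauchy–Schwarz inequality gives

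$$P_k\ge\frac{(\nabla\theta_k^T\tilde d)^2}{\|\Theta_k'\tilde d\|^2+\mu_k\|\tilde d\|^2},$$

which proves the first estimate in (4.3). The second follows from (3.2) and (3.7). By (3.3), for each $a>0$ there is $\chi_a>0$ such that

$$\tau_k^a-\tau_{k+1}^a\ge\chi_a\alpha_k\tau_k^a\qquad\text{whenever }x_k\in\mathcal B.\tag{4.4}$$

Sum (4.4) with $a=1-b$. The path from an iterate $x_l$ up to its first exit from $\mathcal B$ then has length $O(\tau_l^{1-b})$. If $x_l$ is close enough to $x^*$, the path stays in the concentric ball of half the radius and has finite length. Its limit is stationary by Theorem 4.1, so it lies in $S$. Summing (4.4) gives the last estimate. $\square$

In the next three lemmas the sequence is infinite and converges to $\bar x$ as above, and $k$ is large. We compare the step with the error $e_k=x_k-\bar x$. Relating the distance from the limit to the residual has served in [22] to identify active constraints. Let

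$$A_k=E\cup\{i\in I:c_i(x_k)>0\}.$$

All constraints in $A_k$ vanish at $\bar x$. Let $G_k$ have rows $\nabla c_i(\bar x)^T$, $i\in A_k$, and put $\hat e_k=G_k^+G_ke_k$. This is an orthogonal projection of $e_k$. Only finitely many matrices $G_k$ occur, so their pseudoinverses are bounded.

**Lemma 4.3.** *We have*

$$\|e_k\|=O(\tau_k),\qquad\|p_k\|=O(v_k+\tau_k^{1+\epsilon})=O(\tau_k),\tag{4.5}$$

$$\|\Theta_k+\Theta_k'p_k\|=O(\tau_k^{q+b}),\tag{4.6}$$

*and, for both $d=e_k$ and $d=\hat e_k$,*

$$\|qp_k\|^2+\|qp_k+d\|^2\le\|d\|^2+O(\tau_k^{2+\epsilon}).\tag{4.7}$$

*Proof.* Put $s_k=\|e_k\|$ and $\Lambda_k=s_k^2+\tau_k^g$. Since

$$G_k\hat e_k=G_ke_k=C_{A_k}(x_k)+O(s_k^2),\tag{4.8}$$

we have $\|\hat e_k\|=O(v_k+\Lambda_k)$. For either choice of $d$, we also have $\|d\|\le s_k$ and

$$\nabla c_i(x_k)^Td=c_i(x_k)+O(s_k^2),\qquad i\in A_k.$$

Apply Lemma 4.1 to $-d/q$. It gives $\tilde d=-d/q+O(\Lambda_k)$. We estimate the components of $\Theta_k+\Theta_k'\tilde d$.

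- The equality components are $O(\tau_k^qs_k)$, because $\|C_E(x_k)\|=O(s_k)$. Note that $\tau_ks_k\le\Lambda_k$.
- The component of a violated inequality is $c_i^{q-1}(c_i/q+\nabla c_i^T\tilde d)=O(\tau_k^{q-1}\Lambda_k)$.
- The remaining components vanish.

By (3.7), it follows that

$$\mu_k^{-1/2}\|\Theta_k+\Theta_k'\tilde d\|=O(\tau_k^{-b}\Lambda_k).\tag{4.9}$$

Take $d=\hat e_k$ and insert $\tilde d$ in (3.5). Since $g-b\ge1+\epsilon$,

$$\|p_k\|=O\big(v_k+\tau_k^{1+\epsilon}+\tau_k^{-b}s_k^2\big).\tag{4.10}$$

Suppose that $\|p_k\|=O(\tau_k^a)$ for some $a\in(b,1]$. By (4.3), $s_k\le\sum_{j\ge k}\alpha_j\|p_j\|=O(\tau_k^a)$. Then (4.10) improves the exponent $a$ to $\min\{1,2a-b\}$. We may start from $a=1-b$, which exceeds $b$ because $b<1/2$. Each repetition doubles $a-b$ until $a=1$, so this value is reached after finitely many repetitions.

Thus $s_k=O(\tau_k)$ and $\tau_k^{-b}\Lambda_k=O(\tau_k^{1+\epsilon})$, which proves (4.5). For either choice of $d$, (3.5) and (4.9) now give

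$$\mu_k^{-1}\|\Theta_k+\Theta_k'p_k\|^2+\|p_k\|^2+\|p_k-\tilde d\|^2\le\|\tilde d\|^2+O(\tau_k^{2+2\epsilon}).$$

As $\tilde d=-d/q+O(\tau_k^{1+\epsilon})=O(\tau_k)$, both (4.6) and (4.7) follow. $\square$

Call an inequality $i$ *significant at $k$* if $c_i(x_k)\ge\tau_k^{1+\epsilon}$. Define

$$\rho=1-\frac1q,\qquad\rho_k=1-\frac{\alpha_k}q\ge\rho,\qquad\pi_k=\prod_{j<k}\rho_j .$$

The next lemma shows that significant inequalities obey (2.3) up to summable relative errors.

**Lemma 4.4.** *The stepsizes satisfy $\alpha_k\ge\underline\alpha>0$, and $\sum_{j\ge k}\tau_j^\epsilon=O(\tau_k^\epsilon)$. Moreover,*

$$\tau(x_k+p_k)=O(v_k+\tau_k^{1+\epsilon}),\tag{4.11}$$

*and, if $i$ is significant at $k$,*

$$\frac{c_i(x_{k+1})}{\pi_{k+1}}=\frac{c_i(x_k)}{\pi_k}\big(1+O(\tau_k^\epsilon)\big).\tag{4.12}$$

*Proof.* For $\alpha\in[0,1]$ and every constraint,

$$c_i(x_k+\alpha p_k)=c_i(x_k)+\alpha\nabla c_i(x_k)^Tp_k+O(\alpha^2\tau_k^2).$$

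By (3.2), $\|C_E'(x_k)p_k\|\le\tau_k^q$. For $t\le O(\tau_k)$, the first two derivatives of $t_+^{2q}$ are $O(\tau_k^{2q-1})$ and $O(\tau_k^{2q-2})$. Using $\tau_k^2\le\tau_k^q$, we obtain

$$\theta(x_k+\alpha p_k)\le\theta_k-\alpha P_k+O(\alpha^2\tau_k^{2q}).$$

By (4.3), Step 3 accepts every $\alpha$ below a fixed threshold. This bounds $\alpha_k$ from below, and (4.3) then bounds the sum.

By (4.6), $\|C_E(x_k+p_k)\|=O(\tau_k^{q+b}+\|p_k\|^2)$. Also $v(x_k+p_k)\le v_k+O(\|p_k\|)$. Together with (4.5), $q\epsilon\le b$ and $q\le2$, these estimates give (4.11).

Finally, if $i$ is significant, the $i$th row of (4.6) yields

$$|c_i/q+\nabla c_i^Tp_k|=c_i^{1-q}\,O(\tau_k^{q+b})=c_i\,O(\tau_k^{b-q\epsilon})=c_i\,O(\tau_k^\epsilon).$$

The Taylor remainder is $O(\tau_k^2)=c_i\,O(\tau_k^{1-\epsilon})$. Hence $c_i(x_{k+1})=c_i(x_k)(\rho_k+O(\tau_k^\epsilon))$, which is (4.12). $\square$

The ratio $M_k=\tau_k/\pi_k$ may grow when new inequalities become violated. We show that each large increase uses up a different inequality.

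**Lemma 4.5.** *The sequence $\{M_k\}$ is bounded. There are a set $V\subseteq I$ and numbers $z_i>0$, $i\in V$, such that*

$$c_i(x_k)=z_i\pi_k\big(1+O(\tau_k^\epsilon)\big),\quad i\in V,\qquad c_i(x_k)_+=O(\tau_k^{1+\epsilon}),\quad i\in I\setminus V.\tag{4.13}$$

*Proof.* Since $\tau_k$ decreases, $M_{k+1}\le M_k/\rho$. By (4.11) there is $\eta\in(0,1]$ such that, for large $k$, $v_k<\eta\tau_k$ implies $\tau(x_k+p_k)\le\rho\tau_k$. In that event $\alpha_k=1$ by (3.4), as $\rho\le1/2$, and so $M_{k+1}\le M_k$. Consequently,

$$M_{k+1}>M_k\quad\Longrightarrow\quad\eta\tau_k\le c_i(x_k)\le2\tau_k\ \text{ for some }i\in I.\tag{4.14}$$

Put $D=9/(\rho\eta)$ and $\Gamma=D^{|I|+1}$. We first prove a persistence property, valid for all large $l$.

**(P)** *Suppose that $M_j\le\Gamma M_l$ for $l\le j\le k$, and that $c_i(x_l)\ge2\Gamma\tau_l^{1+\epsilon}$. Then, for $l\le j\le k$, the inequality $i$ is significant at $j$ and $c_i(x_j)/\pi_j$ is within a factor two of $c_i(x_l)/\pi_l$.*

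Both claims hold for $j=l$. If $i$ is significant at $l,\dots,j-1$, the factor-two bound at $j$ follows from (4.12) and the summability of $\tau_k^\epsilon$. Then

$$c_i(x_j)\ge\Gamma\tau_l^\epsilon M_l\pi_j\ge\tau_l^\epsilon\tau_j\ge\tau_j^{1+\epsilon},$$

which completes the induction.

Next, take $l$ so large that (P) and (4.14) apply from $l$ on and $2\Gamma\tau_l^\epsilon\le\eta$. We claim that $M_k\le\Gamma M_l$ for all $k\ge l$. Otherwise, let $k\ge l$ be minimal with $M_{k+1}>\Gamma M_l$. For $r=1,\dots,|I|+1$, let $l_r\in[l,k]$ be the first index with $M_{l_r+1}>D^rM_l$. Then

$$M_l\le\rho D^rM_l\le M_{l_r}\le D^rM_l<M_{l_r+1}.$$

By (4.14) there is an inequality $i_r$ with $\eta M_{l_r}\le c_{i_r}(x_{l_r})/\pi_{l_r}\le2M_{l_r}$. Property (P) applies to it on $[l_r,k]$ and gives

$$\tfrac12\rho\eta D^rM_l\le\frac{c_{i_r}(x_k)}{\pi_k}\le4D^rM_l .$$

By the choice of $D$, these intervals are disjoint for different $r$. We have found $|I|+1$ distinct inequalities, which is impossible. The claim follows, and $\{M_k\}$ is bounded.

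Let $V$ consist of the inequalities with $c_i(x_l)\ge2\Gamma\tau_l^{1+\epsilon}$ for infinitely many $l$. By the claim and (P), each of them is significant at all large $k$. Multiplying the relations (4.12) proves the first part of (4.13). The second part holds by the definition of $V$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Let Assumption 4.1 and (3.6) hold, and let some iterate lie in the neighbourhood $U$ of Lemma 4.2. Unless the LMB method stops at a point of $S$, the sequence converges to some $\bar x\in S$, $\alpha_k=1$ for all large $k$, and one of the following holds.*

*(i) $E\ne\emptyset$, $\ \|\Theta_{k+1}\|=O(\|\Theta_k\|^{1+\epsilon})$, and $\|x_k-\bar x\|=O(\|\Theta_k\|^{1/q})$.*

*(ii) With $\rho=1-1/q$, there is a vector $w\ne0$ such that*

$$x_k=\bar x+\rho^kw+O\big(\rho^{(1+\epsilon/2)k}\big).\tag{4.15}$$

*In case (ii),*

$$\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\to\rho,\qquad\frac{\|\Theta_{k+1}\|}{\|\Theta_k\|}\to\rho^q,\qquad\|x_k+qp_k-\bar x\|=O\big(\|x_k-\bar x\|^{1+\epsilon/2}\big).$$

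*Proof.* Suppose first that $V=\emptyset$. Then $v_k=O(\tau_k^{1+\epsilon})$, which is incompatible with $E=\emptyset$. Now (4.11), (3.4) and (4.5) give (i) and the acceptance of the full step.

Let $V\ne\emptyset$. By Lemma 4.5 and (2.2), $\tau_k/\pi_k$ is bounded above and away from zero. The vectors

$$y_k=e_k/\pi_k,\qquad\hat y_k=\hat e_k/\pi_k,\qquad u_k=-qp_k/\pi_k$$

are therefore bounded. The update of $x_k$ becomes

$$y_{k+1}=y_k+\lambda_k(y_k-u_k),\qquad\lambda_k=\frac{1-\rho_k}{\rho_k}\in\Big[\frac{\underline\alpha}q,\frac1{q-1}\Big].\tag{4.16}$$

*Step 1: the norms converge.* With $d=e_k$, (4.7) reads

$$\|u_k\|^2+\|y_k-u_k\|^2\le\|y_k\|^2+O(\pi_k^\epsilon).$$

Equivalently, $y_k^T(y_k-u_k)\ge\|y_k-u_k\|^2-O(\pi_k^\epsilon)$. By (4.16), for some constant $\chi$,

$$\|y_{k+1}\|^2\ge\|y_k\|^2+2\lambda_k\|y_k-u_k\|^2-\chi\pi_k^\epsilon .$$

Thus the bounded sequence $\|y_k\|^2-\chi\sum_{j\ge k}\pi_j^\epsilon$ is eventually nondecreasing. Calling its limit $Y^2$, we obtain

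$$\|y_k\|\to Y,\qquad\|y_k\|^2\le Y^2+O(\pi_k^\epsilon),\qquad y_k-u_k\to0.\tag{4.17}$$

With $d=\hat e_k$, (4.7) gives $\|u_k\|^2\le\|\hat y_k\|^2+O(\pi_k^\epsilon)$. Since $\|\hat y_k\|\le\|y_k\|$, it follows that $\|\hat y_k\|\to Y$ as well.

*Step 2: the directions converge.* Set $z_i=0$ for all constraints outside $V$. By (4.8), (4.13) and (3.7),

$$\hat y_k=w_k+O(\pi_k^\epsilon),\qquad w_k=G_k^+(z_i)_{i\in A_k}.$$

The vectors $w_k$ take only finitely many values, so $\|w_k\|=Y$ for all large $k$. As $\hat y_k$ is an orthogonal projection of $y_k$, (4.17) gives

$$\|y_k-\hat y_k\|^2=\|y_k\|^2-\|\hat y_k\|^2=O(\pi_k^\epsilon).$$

Hence $y_k=w_k+O(\pi_k^{\epsilon/2})$. By (4.16) and (4.17), $y_{k+1}-y_k\to0$, so $w_k$ is eventually equal to a fixed vector $\bar w$. For $i\in V$ we have $\nabla c_i(\bar x)^T\bar w=z_i>0$, and therefore $\bar w\ne0$. We have shown that

$$e_k=\pi_k\big(\bar w+O(\pi_k^{\epsilon/2})\big),\qquad p_k=-\frac{\pi_k}q\big(\bar w+o(1)\big).\tag{4.18}$$

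*Step 3: the full step is accepted.* By (4.18), each inequality active at $\bar x$ satisfies $c_i(x_k+p_k)=\rho\,c_i(x_k)+o(\pi_k)$. The other inequalities are satisfied at both points.

For the equalities, let $Q=\frac12C_E''(\bar x)[\bar w,\bar w]$ if $q=2$, and $Q=0$ if $q<2$. Taylor's theorem, (4.6) and (4.18) give, uniformly in $\alpha\in[0,1]$,

$$C_E(x_k+\alpha p_k)=(1-\alpha)C_E(x_k)+\frac{\alpha^2}4\pi_k^qQ+o(\pi_k^q).\tag{4.19}$$

Put $h_k=C_E(x_k)/\pi_k^q$. For $q=2$ we have $\rho_k^2=1-\alpha_k+\alpha_k^2/4$. So, for every $q$, (4.19) implies

$$h_{k+1}-Q=\frac{1-\alpha_k}{(1-\alpha_k/q)^q}\,(h_k-Q)+o(1).$$

By Bernoulli's inequality and $\alpha_k\ge\underline\alpha$, the coefficient is bounded by a constant less than one. Thus $h_k\to Q$, and (4.19) with $\alpha=1$ gives $C_E(x_k+p_k)=\rho^qC_E(x_k)+o(\pi_k^q)$.

Altogether,

$$\Theta(x_k+p_k)=\rho^q\Theta_k+o(\|\Theta_k\|).$$

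Since $\rho^{2q}<1/4$, (3.4) shows that $\alpha_k=1$ for all large $k$. Then $\pi_k$ is a constant multiple of $\rho^k$, and (4.18) becomes (4.15). The remaining assertions follow from the last display, (4.15) and $p_k=x_{k+1}-x_k$. $\square$

For $q=2$ we have $\rho=1/2$ and $\epsilon/2=(\delta-1)/6$. The last estimate in the theorem justifies doubling the final step, an extrapolation familiar from singular equations [14].

Two consequences deserve separate statements. The first removes (4.2) and the second derivatives by treating the equalities like the inequalities.

**Corollary 4.1.** *Suppose that the gradients are Lipschitz continuous near $x^*\in S$ and that (4.1) holds there. Write each equality as the pair $\pm c_i\le0$, and let $2-2/q<\delta<2-1/q$. From every point near $x^*$, the LMB method either stops at a solution or satisfies (4.15).*

*Proof.* The new system has no equalities, and both sides of (4.1) are unchanged. $\square$

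**Corollary 4.2.** *Let (3.6) hold. The conclusion of Theorem 4.2 holds for every $x_0\in\mathbb R^n$ in each of the following cases.*

*(a) All the $c_i$ are affine and $S\ne\emptyset$.*

*(b) $C_E$ is affine, the inequalities are convex with locally Lipschitz gradients, $S$ is bounded, and some point satisfies $C_E=0$ and $C_I<0$.*

*Proof.* In both cases $\theta$ is convex, so its stationary points form the set $S$. Assumption 4.1 holds at every point of $S$ by [12,20]; in case (b) redundant equalities may be deleted to verify the Mangasarian–Fromovitz condition. By Theorem 4.1, it suffices to show that the iterates are bounded.

In case (b), the level sets of $\theta$ are bounded because $S$ is. In case (a), (4.1) is global. The estimates in the proof of Lemma 4.2 then hold on $\{\theta\le\theta_0\}$, with $\tilde d=d$ and no Taylor remainders. Hence the path has finite length. $\square$

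## 5. Examples

In this section $q=2$. The first two examples show that the interval $1<\delta<3/2$ is exact, including its endpoints. The third shows that (4.2) cannot be dropped from Theorem 4.2.

### 5.1. Too much regularization

Consider the single inequality $c(x)=ax\le0$, with $a>0$ and $x_0>0$. Then

$$p_k=-\frac{x_k}2\cdot\frac{a^2c(x_k)^2}{a^2c(x_k)^2+\mu\,(c(x_k)^2/2)^\delta}.$$

The iterates decrease to zero. For $\delta=1$ we have $x_{k+1}/x_k\ge1-a^2/(2a^2+\mu)$, which exceeds $1/2$ and approaches one as $a\to0$. For $\delta<1$ the ratio tends to one.

### 5.2. Too little regularization

Let $N\ge2$ be even, write $x=(\xi,\zeta)$, and consider

$$c_j(x)=\zeta+jK\xi^N\le0,\qquad j=1,2.\tag{5.1}$$

For $K>0$ this system is convex and has a Slater point. Put $\omega=K\xi^N$ and

$$\mathcal R=\{x:\ 0<\xi\le\xi_0,\ |\zeta|\le\omega/2\}.$$

**Proposition 5.1.** *Given $N$ and $\bar\mu>0$, there are $K$ and $\xi_0$ with the following property. Let $x_0\in\mathcal R$ and $x_{k+1}=x_k+p_k$, where $p_k$ minimizes $m_k$ with any parameter $0\le\mu_k\le\bar\mu\|\Theta_k\|^{2-1/N}$. Then $x_k\in\mathcal R$ and $\theta_{k+1}\le\theta_k/2$ for all $k$, the sequence tends to zero, and*

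$$\liminf_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge1-\frac2{3N}.$$

*Proof.* Once $K$ is fixed, we choose $\xi_0$ so that $\omega\le\xi$ and $\|\Theta\|\le1$ on $\mathcal R$. On this set, $c_1\ge\omega/2$, $c_2\ge3\omega/2$ and $\|\Theta\|\le4\omega^2$.

Let $J$ be the Jacobian of $(c_1,c_2)$, whose rows are $(jN\omega/\xi,\,1)$. The vector $p^0=(-\xi/(2N),-\zeta/2)$ solves both equations (2.3), and $\|p^0\|\le\xi$. Comparing the model values at $p_k$ and $p^0$ gives

$$\|J(p_k-p^0)\|\le\frac2\omega\sqrt{\mu_k}\,\xi\le\eta\omega,\qquad\eta=8\sqrt{\bar\mu}\,K^{-1/N}.$$

Hence the next iterate $(\xi^+,\zeta^+)$ satisfies

$$\xi^+=\xi\Big(1-\frac{1+\sigma}{2N}\Big),\quad|\sigma|\le4\eta,\qquad|\zeta^+-\zeta/2|\le3\eta\omega .$$

Note that $(1-1/(2N))^N\in[9/16,e^{-1/2}]$. We may therefore take $K$ so large that $3\eta\le0.025$ and $0.55\le\omega^+/\omega\le0.61$. Then $|\zeta^+|\le0.275\,\omega\le\omega^+/2$, so $\mathcal R$ is invariant. Moreover,

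$$0<c_j^+\le c_j/2+(0.025+0.11j)\,\omega\le0.8\,c_j,$$

which gives $\theta^+\le\theta/2$. Finally, $\xi_k\to0$, $\zeta_k=o(\xi_k)$ and $|\sigma|\le1/3$, and the bound on the ratio follows. $\square$

By (3.4), these are the iterates of the LMB method whenever $\delta\ge2-1/N$ and $\bar\mu=\mu$. Taking $N=2$ shows that Theorem 4.2 fails for every $\delta\ge3/2$.

The proposition also applies, for every even $N$, to TREI-GN and TREI-LM, for which $\mu_k=0$ and $\mu_k\le\mu\|\Theta_k\|^2$ respectively. Assume that the origin is interior to their box and that their acceptance parameter satisfies $\beta_2\le1/2$; the value used in [16] is $1/4$. For small $\xi_0$ the steps are shorter than $\Delta_{\min}$ and pass both acceptance tests. Thus, on convex systems with a Slater point, the iterates of these methods can converge with a factor arbitrarily close to one. The slowdown concerns the iterates, since $\theta$ is still halved at each step.

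### 5.3. Equalities without an error bound

Let $\phi(\zeta)=\zeta^6(2+\sin(1/\zeta))$, with $\phi(0)=0$. This function is twice continuously differentiable and has local minimizers $\zeta_j\downarrow0$ with $\phi(\zeta_j)>0$. Consider

$$\xi\big(\tfrac32\xi-\phi(\zeta)\big)=0,\qquad\xi\le0,\qquad-\xi\le0 .$$

Here $S=\{\xi=0\}$, and (4.1) holds with $\kappa=1$. For $\zeta\ne0$ we have $\theta=\phi^4\,\psi(\xi/\phi)$, where

$$\psi(t)=\tfrac54t^4-\tfrac32t^3+\tfrac12t^2,\qquad\psi'(t)=5t\big(t-\tfrac25\big)\big(t-\tfrac12\big).$$

The function $\psi$ has a local minimum at $1/2$, with value $1/64$. Hence the points $(\phi(\zeta_j)/2,\zeta_j)$ are infeasible local minimizers of $\theta$, and they accumulate at the solution $0$. The method stops if it is started at any of them. The splitting in Corollary 4.1 avoids this failure.

## 6. Conclusions and perspectives

Squaring the violations destroys the Lipschitz error bound for the residual, but it keeps the significant violated inequalities in the model. Under Assumption 4.1 and for $1<\delta<3/2$, this makes the asymptotic factor of the LMB method equal to $1/2$, unless the method terminates or converges superlinearly. Lowering the power $q$, with $\delta$ as in (3.6), makes the factor as small as desired.

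Two questions remain open. Our proof uses the fact that a shortened step reduces all significant violations in the same proportion. Dogleg steps and projections onto a box lack this property, and we do not know whether the factor $1/2$ survives for them. It would also be useful to bound the number of iterations that precede the final regime.
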